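# How Much Faster Than Fresh Data? Tight Limits of Admission and Retention in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far buffer management alone can speed up streaming federated learning. Zhao and Liang recently measured admission and retention policies against a costless oracle that trains on fresh samples in every round. We show that this oracle can be beaten in convex least squares, and we determine the largest possible margin. Consider tasks on which fresh data need $\Omega(\kappa)$ rounds for every batch size and constant stepsize, and let $s$ be the stepsize times the per-sample smoothness. For $s\le2$, a policy that ignores sample contents, trains on at least $n\ge2$ samples per round, and keeps each for at most $K$ rounds needs
$$\Omega\Big(\min\Big\{\kappa,\ \sqrt{n\kappa}+n(2-s)\kappa+\frac{n^2\kappa}{K^2}\Big\}\Big)$$
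rounds on every task. An Anchor-and-Probe policy with two buffer slots per client attains this bound on explicit tasks, jointly in all four parameters, up to a factor $\log\kappa$. For every fixed $s>2$ and $n$, the best possible number of rounds drops to $\Theta(\log\kappa)$. The same threshold governs the cumulative excess population risk over $T$ rounds: on noiseless tasks, the largest gain over the oracle is $O(1)$ for fixed $s<2$ and $\Theta(T/\log T)$ for fixed $s>2$.

## 1 Introduction

In streaming federated learning (FL), clients pay for new samples and can store only a few of them [1, 2]. The training algorithm is often fixed in advance. What the system controls is how many samples enter each buffer and how long they stay.

Zhao and Liang [1] formulate this control problem for full-batch FedAvg with a constant stepsize. Their ACDPP policy keeps every sample for $K$ rounds and steers the buffer toward a steady occupancy. Their benchmark is a *costless oracle*, which refills every buffer in every round, and their regret is the difference between two upper bounds on the risk. In this view, a retained sample is a cheap substitute for a fresh one.

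A comparison of upper bounds does not tell us whether the oracle limits the actual risk. Retention correlates consecutive updates, so the expected model need not follow gradient descent on the population risk. We ask how much speed a policy can extract from these correlations. For least squares and a fixed number of clients, the answer is as follows.

| Stepsize × per-sample smoothness | Fresh data | Best possible with retention |
|---|---|---|
| fixed $s<2$ | $\Omega(\kappa)$ | $\Theta(\kappa)$ |
| $s=2$ | $\Omega(\kappa)$ | $\widetilde\Theta(\sqrt\kappa)$ |
| fixed $s>2$ | $\Omega(\kappa)$ | $\Theta(\log\kappa)$ |

Our contributions are the following.

- We prove a lower bound on the number of rounds that holds on every task, including those with label noise and heterogeneous clients. For $s\le2$ and training size $n\ge2$, a retention horizon $K$ buys a speedup of at most $O(1+K^2/n^2)$.
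- We construct a policy and three-dimensional tasks that attain this bound. In particular, a horizon of order $n^{3/4}\kappa^{1/4}$ is necessary and sufficient for the full square-root acceleration.
- We show that, for $s\le2$ and identical clients, steady occupancy permits only a constant speedup. The fluctuations that ACDPP suppresses are therefore necessary for acceleration.
- We determine the best possible speed for $s>2$, and the best possible gain in the cumulative objective of [1] on both sides of the threshold. If only the population smoothness is bounded, the constant-admission policy of [1] with $K=3$ can beat the oracle by a factor $\Theta(T)$.

The constructions show what is possible on favorable tasks. They do not promise a speedup on every task.

## 2 Related Work

### 2.1 Centralized Learning with Sample Reuse

For convex losses, data echoing speeds up optimization at a given number of fresh batches [3]. For linear regression, Lin et al. [4] and Yan et al. [5] show that a moderate number of epochs is about as good as the same number of steps on fresh data. The latter work assumes $s\le1$. Benefits beyond fresh data have been shown for non-convex models [6, 7]. We are not aware of an earlier characterization of the largest speedup over fresh batches of arbitrary size.

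Ranade and Sahai [8] observe, in a linear model, that a stepsize can be stable on fresh examples while amplifying revisited ones. Our constructions for $s>2$ turn this amplification into a long step.

Several of our tools have classical sources. Square-root acceleration near a relaxation parameter of two goes back to successive over-relaxation [9]. For one client and exact reflections, two rounds of our policy form a Douglas–Rachford step; see [10] for randomized versions with independently drawn rows. The square-root ceiling parallels the one for lifted Markov chains [11]. Our proofs use a hypocoercive Lyapunov function [12], a Cauchy–Schwarz argument similar to the quantum union bound [13], and leave-one-out stability [14]. What is specific to buffers is that the policy cannot choose samples, reorder them, or recall a dropped one.

### 2.2 Streaming Federated Learning

Marfoq et al. [2] bound the error of FL with limited memory. They also give a FIFO example with a lower bound on the empirical optimization error. Zhao and Liang [1] build on their analysis to control admissions under a cost budget. Dorn et al. [15] study optimal client windows under distribution drift. We consider stationary data and bound the population risk over admission and retention policies.

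## 3 Preliminaries

### 3.1 Network Model

There are $M$ clients and rounds $t=0,1,\dots$. Client $m$ draws independent samples from $\mathcal P_m$, and the target distribution is $\mathcal P=\sum_m\alpha_m\mathcal P_m$. An admitted sample stays in its buffer for an interval of rounds and is then lost.

**Policies.** All policies in this paper are *content-blind*: their admissions, drops, and aggregation weights are independent of the sample values and of the initial model. They may depend on costs, ages, and private randomness. This covers ACDPP, the constant-admission policy, and the oracle of [1].

A policy has *retention horizon* $K$ if no sample is used in more than $K$ rounds. It is *fresh* if $K=1$. Our lower bounds impose no cost or buffer budget.

### 3.2 Distributed Learning Model

The loss is $\ell(\theta;z)=\frac12\|X_z\theta-y_z\|^2$ on a Euclidean space, with $H_z=X_z^\top X_z\preceq LI$. The population risk $F$ is finite, with Hessian $H$ and minimizer $\theta^\star$. The problem is *noiseless* if $y_z=X_z\theta^\star$ for all $z$.

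We use the dynamics of [1] with one local step; Remark 1 treats several. Each client computes its full-batch gradient, and the server averages these gradients. Hence
$$\theta^{(t+1)}=\theta^{(t)}-\eta\sum_i w_{i,t}\nabla\ell(\theta^{(t)};z_i),\qquad s\triangleq\eta L. \tag{1}$$
Here $w_{i,t}$ is the aggregation weight of the client storing sample $i$, divided by that client's occupancy. It is zero if the sample is not stored.

We assume unbiased aggregation: in every round, the weighted mixture of the client distributions is $\mathcal P$. This holds for the weights $\alpha_m$, and for any weights if the clients are identically distributed.

A policy has *training size* $n$ if $w_{i,t}\le1/n$ always. For example, $M$ equally weighted clients give training size $M$.

### 3.3 Problem Formulation

**Tasks.** A *task* is a problem as above, together with unit eigenvectors $v,e$ of $H$ whose eigenvalues $\mu,\lambda$ satisfy
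$$\kappa\triangleq\frac1{\eta\mu}\ge4,\qquad \eta\lambda\ge1.$$
Training starts at $\theta^{(0)}=\theta^\star\pm v+\sqrt{\mu/\lambda}\,e$ with a uniformly random sign, so the initial excess risk is $\mu$. The flat direction $v$ makes learning slow. The steep direction $e$ prevents the oracle from compensating with a larger stepsize; Theorems 1 and 2 do not use it.

**Performance metrics.** Let $\mathcal R_t=\mathbb E[F(\theta^{(t)})-F(\theta^\star)]$. We study
$$\tau(\pi)=\min\{t:\mathcal R_t<\mu/8\},\qquad \mathcal E_T(\pi)=\sum_{t<T}\mathcal R_t.$$
The first is a time to target accuracy, as in the experiments of [1]. The second is the objective of [1].

## 4 Streaming FL Speed Limits

We first bound the speed of fresh data and then that of arbitrary policies. All proofs for this section are in Appendix A.

### 4.1 Costless Oracle Benchmark

**Lemma 1.** *On every task, every fresh policy has $\tau>\kappa/4$. This holds for arbitrary batch sizes, and with $\eta$ in (1) replaced by any constant stepsize.*

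### 4.2 Lower Bounds under Retention

Define
$$\tau^\star\triangleq\min\Big\{\kappa,\ \sqrt{n\kappa}+n(2-s)\kappa+\frac{n^2\kappa}{K^2}\Big\}. \tag{2}$$

**Theorem 1.** *Consider any task and any policy with training size $n$ and retention horizon $K$.*

*(a) If $s\le2$ and $n\ge2$, then $\tau\ge\tau^\star/192$. For $n=1$, the same holds with the term $n^2\kappa/K^2$ removed.*

*(b) If $s>2$, then*
$$\tau\ge\frac{\log\big((s-2)^2\kappa/(2s)\big)}{\log(s-1)}.$$

The bound (2) increases with $n$. A large training set reduces the gradient fluctuations, and these fluctuations are the only source of speed beyond population gradient descent.

**Theorem 2.** *Let $s\le2$, let the clients be identically distributed, and let all stored samples have equal weight. On every task and for every $K$, the following hold.*

*(a) Any policy with constant total occupancy has $\tau\ge\kappa/16$.*

*(b) If every sample is kept for exactly $K$ rounds and the total admission per round lies in $[\Lambda,r\Lambda]$ for some $\Lambda>0$, then $\tau\ge\kappa/(144r^4)$.*

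Part (b) covers ACDPP with any fixed contraction parameter $\rho$, for which $r=(1-\rho)^{-2}$.

**Remark 1.** With $E$ local steps and $s\le2$, every policy has $\tau\ge\sqrt{\kappa/(4E)}$. If $E$ is even, then $\tau\ge\kappa/(4E)$.

## 5 Anchor-and-Probe Policy

Theorem 2 suggests letting the occupancy oscillate. The following rule does so with two buffer slots.

**Definition 1 (Anchor-and-Probe policy).** Fix an integer $k\ge1$ and divide time into phases of $2k$ rounds. In each phase, every client proceeds as follows.

1. In the first round, it admits one sample, the *anchor*, and keeps it until the phase ends.
2. In rounds $2,4,\dots,2k$ of the phase, it also admits a *probe*, which it drops after that round.

The clients are weighted equally. Each admits $(k+1)/(2k)$ samples per round on average.

The intuition is geometric. Near $s=2$, a gradient step acts almost as a reflection. The anchors and the anchor–probe mixture reflect across slightly different planes, so two rounds produce a small rotation. This rotation moves error from $v$ into $e$, where it is damped.

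Since the anchors are random, different phases would ordinarily rotate in opposite directions. In our tasks, anchors that push the wrong way typically also drive a fast rotation through a third coordinate. That rotation completes a whole number of turns per phase and has almost no net effect. The useful rotations then accumulate across phases, which yields the quadratic dependence on $K$.

## 6 Performance Guarantees

We now show that Theorem 1 is attained, and then turn to the cumulative objective. By Lemma 1, fresh data need more than $\kappa/4$ rounds on every task below.

### 6.1 Stable Stepsizes

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $\kappa\ge4$, $s\in[1,2]$, and integers $n,K\ge1$. There are a noiseless task in at most three dimensions with $n$ identically distributed clients, and a policy with training size $n$, retention horizon $K$, and at most two samples per client, such that*
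$$\mathbb E\|\theta^{(t)}-\theta^\star\|^2\le C\exp\big(-t/(C\tau^\star)\big)\qquad\text{for all }t.$$
*In particular, $\tau=O(\tau^\star\log\kappa)$. The policy is Anchor-and-Probe whenever $\tau^\star\le\kappa/C$.*

*Proof.* See Appendix B.

**Remark 2.** The logarithm comes from converting model error into risk. The proof of Theorem 1 also bounds the time needed to bring $\mathbb E\|\theta^{(t)}-\theta^\star\|^2$ below $1/4$. For that criterion and $n\ge2$, the best possible time is $\Theta(\tau^\star)$ with absolute constants.

### 6.2 Stepsizes Beyond Per-Sample Stability

**Theorem 4.** *Fix $s>2$ and an integer $n\ge1$. For all sufficiently large $\kappa$, there are a noiseless task with $n$ identically distributed, equally weighted clients and a policy storing one sample per client such that $\tau=O_{s,n}(\log\kappa)$. For $n=1$,*
$$\tau\le\frac{\log(s\kappa)}{\log(s-1)}+2.$$

*Proof.* See Appendix C.

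For $n=1$, this matches Theorem 1(b) up to an additive constant depending only on $s$. These tasks are high-dimensional, and we do not optimize their dimension. The guarantee concerns population risk; the model may keep a large error in directions of negligible population curvature.

### 6.3 Cumulative Excess Population Risk

Define the *gain* $G_T(\pi)$ as the infimum of $\mathcal E_T$ over all fresh policies and constant stepsizes, divided by $\mathcal E_T(\pi)$.

**Theorem 5.** *On noiseless tasks, the following hold.*

*(a) If $s<2$, then $G_T(\pi)\le48/(2-s)^2$ for every task and policy.*

*(b) For fixed $s>2$, the supremum of $G_T(\pi)$ over tasks and policies is $\Theta_s(T/\log T)$.*

*(c) Without a bound on $s$, we always have $G_T(\pi)\le T$. For every integer $\Lambda\ge1$ and all large $T$, there is a task with $\eta\|H\|=1$ on which admitting $\Lambda$ samples per round, keeping each for three rounds, and weighting them equally gives $G_T=\Omega(T)$.*

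*Proof.* See Appendix D.

Thus, for these tasks, the oracle is a valid benchmark up to a constant below $s=2$ and fails by an unbounded factor above it. Population smoothness alone, the form of smoothness assumed in [1], does not distinguish the two cases.

## 7 Conclusion

We have determined how much content-blind admission and retention can accelerate constant-stepsize streaming FL on least squares. The best possible time passes from linear in $\kappa$, through $\sqrt\kappa$, to logarithmic as the stepsize crosses the per-sample stability threshold. In the stable range, the bounds are also tight in the training size and the retention horizon. The cumulative gain at exactly $s=2$, matching constructions for several local steps, and policies that inspect sample values remain open.

# Supplementary Material

We rescale the loss so that $\eta=1$, $\mu=1/\kappa$, and $H_z\preceq sI$. Write $H_i$ for the Hessian of sample $i$, and $\bar H_t=\sum_iw_{i,t}H_i$. The difference of two runs on the same samples follows
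$$x_{t+1}=(I-\bar H_t)x_t.$$
On a noiseless task, so does the error $\theta^{(t)}-\theta^\star$.

For $s\le2$, all matrices $I-H_i$ are contractions. The variance decomposition of the vectors $(I-H_i)x_t$ under the weights $w_{i,t}$ then gives
$$D_t\triangleq\|x_t\|^2-\|x_{t+1}\|^2=\langle x_t,\bar H_t(2I-\bar H_t)x_t\rangle\ge\sum_iw_{i,t}\|(H_i-\bar H_t)x_t\|^2. \tag{3}$$

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Condition on the initial sign. Under a fresh policy with stepsize $\eta'$, the mean error is $(I-\eta'H)^t(\theta^{(0)}-\theta^\star)$. By Jensen's inequality, it suffices to bound the risk at this mean.

If $\eta'\ge2$, then $|1-\eta'\lambda|\ge1$, and the direction $e$ contributes at least $\mu/2$ forever. If $\eta'\le2$, then $(1-\eta'\mu)^t\ge1/2$ for $t\le\kappa/4$, and the direction $v$ contributes at least $\mu/8$. ∎

### A.2 Progress along the flat direction

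Start the recursion at $x_0=v$ and define
$$\Delta_T\triangleq1-\mathbb E\langle v,x_T\rangle=\sum_{t<T}\mathbb E\langle\bar H_tv,x_t\rangle. \tag{4}$$
The runs from the two initial signs differ by $2x_T$. Therefore
$$\mathbb E\langle v,\theta^{(T)}-\theta^\star\rangle^2\ge\mathbb E\langle v,x_T\rangle^2\ge(1-\Delta_T)^2.$$
It follows that $\Delta_T\le1/2$ implies $\mathcal R_T\ge\mu/8$.

**Lemma 2.** *Let $b=\min\{s\mu,\ \mu^2+s\mu/n\}$ and $q=\max\{1,s-1\}$. Then $\mathbb E\|\bar H_tv\|^2\le b$, and:*

*(i) $\Delta_T\le\mu T+b\sum_{0\le j<t<T}q^{t-j-1}$;*

*(ii) if $s<2$, then $\Delta_T\le T\big(\mu+b/(2-s)\big)$;*

*(iii) if $s\le2$ and $n\ge2$, then $\Delta_T\le\mu T(2+16K^2/n^2)$.*

*Proof.* We condition on the schedule, which leaves the samples independent, and average the bounds at the end.

Let $\mu_i=\mathbb E\langle v,H_iv\rangle$ and $\zeta_i=(H_i-\mathbb EH_i)v$. Unbiased aggregation and $H_i^2\preceq sH_i$ give
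$$\sum_iw_{i,t}\mu_i=\mu,\qquad \bar H_tv=\mu v+\sum_iw_{i,t}\zeta_i,\qquad\mathbb E\|\zeta_i\|^2\le s\mu_i.$$
Independence and $\bar H_t^2\preceq s\bar H_t$ now yield $\mathbb E\|\bar H_tv\|^2\le b$. For $s\le2$, we also have
$$\sum_{t<T}\mathbb ED_t=1-\mathbb E\|x_T\|^2\le1-(1-\Delta_T)^2\le2\Delta_T. \tag{5}$$

*(i)* Since $x_{t+1}-v=(I-\bar H_t)(x_t-v)-\bar H_tv$,
$$\|x_t-v\|\le\sum_{j<t}q^{t-j-1}\|\bar H_jv\|. \tag{6}$$
Substitute $x_t=v+(x_t-v)$ in (4) and apply Cauchy–Schwarz.

*(ii)* Cauchy–Schwarz gives
$$\langle\bar H_tv,x_t\rangle\le\langle v,\bar H_t(2I-\bar H_t)^{-1}v\rangle^{1/2}D_t^{1/2}.$$
For $h\in[0,s]$, we have $\frac h{2-h}\le\frac h2+\frac{h^2}{2(2-s)}$. Summing over $t$ and using (5) yields
$$\Delta_T^2\le T\Big(\frac\mu2+\frac b{2(2-s)}\Big)\cdot2\Delta_T.$$

*(iii)* Let $x^{(i)}$ be the trajectory with sample $i$ deleted and the other weights renormalized. It is independent of $\zeta_i$. Its buffer Hessians satisfy $0\preceq\bar H_j^{(i)}\preceq2I$ and
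$$\bar H_j-\bar H_j^{(i)}=\frac{w_{i,j}}{1-w_{i,j}}(H_i-\bar H_j).$$
Put $d_{i,j}=w_{i,j}\|(H_i-\bar H_j)x_j\|^2$, so that $\sum_id_{i,j}\le D_j$ by (3).

Suppose that sample $i$ is stored in round $t$. Its earlier uses lie in $J_t=\{j\ge0:t-K<j<t\}$. Since $w_{i,j}\le1/2$,
$$\|x_t-x_t^{(i)}\|\le2\sum_{j\in J_t}\sqrt{w_{i,j}d_{i,j}}.$$
Using $\mathbb E\langle\zeta_i,x_t^{(i)}\rangle=0$ and then Cauchy–Schwarz over $i$,
$$\sum_iw_{i,t}\mathbb E\langle\zeta_i,x_t\rangle\le2\sum_{j\in J_t}\sum_iw_{i,t}\sqrt{2\mu_iw_{i,j}\,\mathbb Ed_{i,j}}\le\frac{2\sqrt{2\mu}}n\sum_{j\in J_t}\sqrt{\mathbb ED_j}.$$
Each $j$ belongs to at most $K$ sets $J_t$. Hence (4) and (5) give
$$\Delta_T\le\mu T+\frac{4K}n\sqrt{\mu T\Delta_T}\le\mu T+\frac{\Delta_T}2+\frac{8K^2}{n^2}\mu T.\qquad∎$$

### A.3 Proof of Theorem 1 and Remark 1

If $\tau$ is finite, then $\Delta_\tau>1/2$.

Let $s\le2$. If $n\ge\kappa$, then $b\le3\mu^2$, and Lemma 2(i) gives $\tau>\kappa/3$. If $n\le\kappa$, then $b\le3\mu/n$. In that case, either $\tau\ge\kappa/8$, or the three parts of Lemma 2 give, where applicable,
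$$\tau\ge\sqrt{n\kappa/6},\qquad\tau\ge\frac{n(2-s)\kappa}{12},\qquad\tau\ge\frac{n^2\kappa}{64K^2}.$$
Averaging these bounds proves (a).

For $s>2$, the double sum in Lemma 2(i) equals $\frac{q^T-1}{(s-2)^2}-\frac T{s-2}$. With $b\le s\mu$, we get $\Delta_T\le s\mu(s-1)^T/(s-2)^2$, which proves (b).

For Remark 1, replace $\bar H_t$ by the weighted average of $I-(I-\bar H_{m,t})^E$, where $\bar H_{m,t}$ is the buffer Hessian of client $m$. This average lies between $0$ and $2I$, and between $0$ and $I$ for even $E$. Its expected quadratic form at $v$ is at most $E\mu$, because $1-(1-h)^E\le Eh$ on $[0,2]$. The proof of Lemma 2(i), with $b=2E\mu$, gives $\Delta_T\le2E\mu T^2$. For even $E$, the proof of Lemma 2(ii), with $s=1$ and $b=E\mu$, gives $\Delta_T\le2E\mu T$. ∎

### A.4 Proof of Theorem 2

Condition on the schedule. Let $I_i$ be the set of rounds before $T$ in which sample $i$ is stored, and let $t_i$ be the first of them. Define the alternating tail sums
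$$c_{i,t}=\sum_{t\le j<T}(-1)^{j-t}w_{i,j}.$$
Suppose that $|c_{i,t+1}|\le\Gamma w_{i,t}$ for all $i$ and $t\in I_i$, where $\Gamma\ge1$. Since $w_{i,t}=c_{i,t}+c_{i,t+1}$,
$$\sum_{t\in I_i}w_{i,t}x_t=c_{i,t_i}x_{t_i}+\sum_{t\in I_i}c_{i,t+1}(x_t+x_{t+1}).$$
Take the inner product with $H_iv$, take expectations, and sum over $i$. By (4), the left side becomes $\Delta_T$.

Sample $i$ is independent of $x_{t_i}$, and $\mathbb EH_iv=\mu v$. The first terms on the right therefore contribute at most $(1+\Gamma)\mu T$. For the other terms, $x_t+x_{t+1}=(2I-\bar H_t)x_t$ implies
$$\sum_iw_{i,t}\|H_i^{1/2}(x_t+x_{t+1})\|^2\le2D_t.$$
Cauchy–Schwarz and (5) give $\Delta_T\le(1+\Gamma)\mu T+2\Gamma\sqrt{\mu T\Delta_T}$. Thus $\Delta_T\le8\Gamma^2\mu T$, and $\tau\ge\kappa/(16\Gamma^2)$.

For constant occupancy we may take $\Gamma=1$, which proves (a).

For (b), let $n_t$ be the total occupancy. Pairing consecutive terms bounds $|c_{i,t+1}|$ by the largest remaining weight plus the total variation of the remaining weights. The largest weight is at most $r/n_t$. The occupancy increases during the first $K$ rounds, so these contribute at most $1/n_t$ to the variation. Each later step contributes at most $r\Lambda/(K\Lambda)^2$, for a total of at most $r/(K\Lambda)\le r^2/n_t$. Hence $\Gamma=3r^2$ suffices. ∎

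## B Proof of Theorem 3

We first show that a small average rotation, combined with damping, produces fast decay. We then verify these conditions for one phase of the policy.

### B.1 Decay from rotation and damping

**Lemma 3.** *Let $U$ be a random matrix with $\|U\|\le1$, let $e,v$ be orthonormal, and put $\mathcal D(x)=\|x\|^2-\mathbb E\|Ux\|^2$. Let $A\ge1$, $0<\omega\le2\beta$, and $\beta\le1/(480A^7)$. Suppose that, for all $y\perp v$:*

*(C1) $\mathbb E\|Uv-v\|^2$, $\mathbb E\|U^\top v-v\|^2$, and $\mathcal D(v)$ are at most $A^2\omega^2$;*

*(C2) $\langle e,\mathbb EUv\rangle\ge\omega/A$ and $|\langle e,\mathbb EUy-y\rangle|\le A\beta\|y\|$;*

*(C3) $\mathcal D(y)\ge\beta\|y\|^2/A$.*

*Then independent copies of $U$ satisfy*
$$\mathbb E\|U_j\cdots U_1x\|^2\le2\exp\Big(-\frac{j\omega^2}{500A^5\beta}\Big)\|x\|^2.$$

*Proof.* Write $x=gv+y$ with $y\perp v$. Let $f=\langle e,x\rangle$, $f'=\langle e,Ux\rangle$, and $g'=\langle v,Ux\rangle$. By (C2) and (C1), respectively,
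$$g(\mathbb Ef'-f)\ge\frac\omega Ag^2-A\beta|g|\|y\|,$$
$$|\mathbb E[f'(g'-g)]|\le(\|y\|+A\omega|g|)\,A\omega(|g|+\|y\|).$$
Using $A^3\omega\le1/4$, $\omega\le2\beta$, and then the AM–GM inequality,
$$\mathbb E[f'g']-fg\ge\frac{3\omega}{4A}g^2-5A\beta|g|\|y\|-A\omega\|y\|^2\ge\frac\omega{2A}g^2-\frac{30A^3\beta^2}\omega\|y\|^2.$$
Since $\mathcal D$ is a nonnegative quadratic form,
$$\mathcal D(x)\ge\tfrac12\mathcal D(y)-g^2\mathcal D(v)\ge\frac\beta{2A}\|y\|^2-A^2\omega^2g^2.$$
Let $V(x)=\|x\|^2-\frac\omega{120A^4\beta}fg$, which lies within a factor $1\pm1/120$ of $\|x\|^2$. The last two displays give
$$\mathbb EV(Ux)-V(x)\le-\frac\beta{4A}\|y\|^2-\frac{\omega^2}{480A^5\beta}g^2\le-\frac{\omega^2}{500A^5\beta}V(x).$$
Iterating proves the claim. ∎

### B.2 Construction of the task

Set
$$k=\Big\lfloor\min\Big\{\frac K2,\ \sqrt{\frac n{2-s}},\ (n^3\kappa)^{1/4}\Big\}\Big\rfloor,$$
where the middle entry is infinite if $s=2$. Let $\beta_0$ be a small absolute constant. The constants in $O(\cdot)$ below are absolute and do not depend on $\beta_0$.

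If $k<n/\beta_0$, then $\tau^\star\ge\beta_0^2\kappa/16$. A fresh policy on the deterministic task $H_z=\operatorname{diag}(1,\mu)$ then proves the theorem.

Otherwise $n\le\kappa$ and $n^2\kappa/k^2=O(\tau^\star)$. Define
$$\beta=\frac nk\le\beta_0,\qquad\gamma=\frac n{k^2}\ge2-s,\qquad p=\frac1{4n}.$$
Let $e,v,u$ be an orthonormal basis of $\mathbb R^3$. A sample $z$ equals $+1$ or $-1$ with probability $p/2$ each, and equals $0$ otherwise. For a parameter $\omega\in(0,2\beta]$, put
$$\xi_z=\beta\big(\omega(p-z^2)v+2\pi zu\big),\qquad\lambda_z=2-\gamma-4\|\xi_z\|^2,$$
$$a_z=\sqrt{\lambda_z}\,e+\frac{2\xi_z}{\sqrt{\lambda_z}},\qquad H_z=a_za_z^\top.$$
For small $\beta_0$, we have $\lambda_z\in[1,2]$, and hence $\|H_z\|\le2-\gamma\le s$.

Since $\mathbb E\xi_z=0$ and $z$ is symmetric, $H$ is diagonal in this basis. Its eigenvalue at $e$ is at least $1$. Its eigenvalue at $v$ is $4\mathbb E[\langle\xi_z,v\rangle^2/\lambda_z]$, which is continuous in $\omega$ and lies in $[\frac38\gamma\omega^2,\gamma\omega^2]$.

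Because $\gamma\beta^2=n^3/k^4\ge1/\kappa$, we can choose $\omega$ to make this eigenvalue exactly $\mu=1/\kappa$. Then
$$\mu\le\gamma\omega^2,\qquad b\le3\mu/n\le3\omega^2/k^2. \tag{7}$$

Run Anchor-and-Probe with this $k$, and let $U$ be the product of the $2k$ update matrices in one phase. Different phases give independent copies of $U$.

### B.3 Verification of the conditions

**Condition (C1).** Inequality (6) holds for any ordering of the factors. Thus, by (7), if $P$ is $U$, a partial product, or the transpose of either, then
$$\mathbb E\|Pv-v\|^2\le(2k)^2b\le12\omega^2. \tag{8}$$
By (5) and Lemma 2(i), $\mathcal D(v)\le2(2k\mu+2k^2b)\le16\omega^2$.

**Condition (C2).** Condition on the anchors $z_1,\dots,z_n$. Let $N=\sum_iz_i^2$, $Y=\sum_iz_i$, and $W=1+N$. The variable $N$ is binomial with mean $1/4$, so $\mathbb EW^3=O(1)$. The anchor average $\bar\xi$ satisfies
$$k\bar\xi=\omega(\tfrac14-N)v+2\pi Yu.$$

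Write $H_z=2ee^\top+2(e\xi_z^\top+\xi_ze^\top)+Z_z$, where
$$Z_z=-(\gamma+4\|\xi_z\|^2)ee^\top+4\xi_z\xi_z^\top/\lambda_z.$$
Since $\gamma=\beta^2/n$, the anchor average $\bar Z$ satisfies $\|\bar Z\|=O(W\gamma)$ and $\|\bar Zv\|=O(W\gamma\omega)$. The population mean $Z_\ast$ of $Z_z$ satisfies the same bounds.

Put
$$S=I-2ee^\top,\qquad J=e\bar\xi^\top+\bar\xi e^\top,\qquad X=e\bar\xi^\top-\bar\xi e^\top.$$
The probes are independent, so the conditional mean of $U$ is $B^k$, where
$$B=\Big(S-J-\frac{\bar Z+Z_\ast}2\Big)(S-2J-\bar Z),\qquad\|B\|\le1.$$

We have $S^2=I$, $Sv=v$, and $JS=-SJ=X$. Moreover, $\|J\|=\|X\|=O(W/k)$ and $\|Jv\|=\|Xv\|=O(W\omega/k)$. All the matrices in $B$ also have norm $O(1)$. Expanding $B$, and expanding the orthogonal matrix $\exp(X)$ to first order, gives
$$\|B-\exp(X)\|=O(W^2\gamma),\qquad\|(B-\exp(X))v\|=O(W^2\gamma\omega).$$
Now use the identity
$$B^k-\exp(kX)=\sum_{j<k}B^{k-1-j}\big(B-\exp(X)\big)\exp(jX),$$
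together with $\|\exp(jX)v-v\|=O(W\omega)$ and $k\gamma=\beta$. This yields
$$\|B^k-\exp(kX)\|=O(W^2\beta),\qquad\|(B^k-\exp(kX))v\|=O(W^3\beta\omega). \tag{9}$$

The matrix $\exp(kX)$ rotates the plane of $e$ and $\bar\xi$ by the angle $\phi=\|k\bar\xi\|$. Specifically,
$$\langle e,\exp(kX)e\rangle=\cos\phi,\qquad\langle e,\exp(kX)y\rangle=\frac{\sin\phi}\phi\langle k\bar\xi,y\rangle\quad(y\perp e).$$
The angle $\phi$ is within $W\omega$ of $2\pi|Y|$, so $|\sin\phi|$ and $|1-\cos\phi|$ are at most $W\omega$. With (9) and $\omega\le2\beta$, this proves the second part of (C2).

For the first part, $\langle e,\exp(kX)v\rangle$ equals $\sin(\omega(\frac14-N))$ if $Y=0$, and is $O(W^2\omega^2)$ otherwise. Hence
$$\langle e,\mathbb EUv\rangle=\omega\,\mathbb E\big[(\tfrac14-N)\mathbf 1_{Y=0}\big]+O(\beta\omega).$$
Since $\mathbb EN=1/4$, and $Y\ne0$ implies $N\ge1$,
$$\mathbb E\big[(\tfrac14-N)\mathbf 1_{Y=0}\big]=\mathbb E\big[(N-\tfrac14)\mathbf 1_{Y\ne0}\big]\ge\tfrac34\Pr(N=1)\ge\tfrac9{64}.$$
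Thus $\langle e,\mathbb EUv\rangle\ge\omega/8$ for small $\beta_0$.

**Condition (C3).** Start a phase at a unit vector $y\perp v$. We may assume $\mathcal D(y)\le1/4$, since otherwise (C3) holds. Then $\mathbb E\|x_t\|^2\ge3/4$ throughout the phase. By (8), $\mathbb E\langle v,x_t\rangle^2\le12\omega^2\le1/4$. Therefore
$$\mathbb E\big[\langle e,x_t\rangle^2+\langle u,x_t\rangle^2\big]\ge\tfrac12. \tag{10}$$

The right side of (3) equals $\frac12\sum_{i,j}w_{i,t}w_{j,t}\|(H_i-H_j)x_t\|^2$. In a probe round, keep only the anchor–probe pairs. Each probe is independent of the past and has mean Hessian $H$, so
$$\mathbb E[D_t\mid\text{past}]\ge\tfrac14\mathbb E_z\|(H_z-H)x_t\|^2\ge\frac p{16}\|(H_{+1}-H_{-1})x_t\|^2,$$
where $H_{\pm1}$ denotes $H_z$ at $z=\pm1$. A direct calculation gives
$$H_{+1}-H_{-1}=8\pi\beta(\tilde eu^\top+u\tilde e^\top),\qquad \tilde e=e+\epsilon v,\qquad|\epsilon|\le2\beta\omega.$$
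Using (10), we obtain for small $\beta_0$
$$\mathbb ED_t\ge\pi^2\gamma\,\mathbb E\big[\langle u,x_t\rangle^2+\langle\tilde e,x_t\rangle^2\big]\ge\pi^2\gamma(\tfrac14-\epsilon^2)\ge\gamma.$$
There are $k$ probe rounds, so $\mathcal D(y)\ge k\gamma=\beta$.

### B.4 Completing the proof

Conditions (C1)–(C3) hold with an absolute constant $A$. Decrease $\beta_0$ so that $\beta_0\le1/(480A^7)$. By Lemma 3 and (7), the decay rate per round is at least a constant multiple of
$$\frac{\omega^2}{k\beta}=\frac{\omega^2}n\ge\frac{k^2}{n^2\kappa}=\Omega(1/\tau^\star).$$
The error norm never increases, so an incomplete phase changes only the leading constant. Finally, $H\preceq2I$ gives $\mathcal R_t\le\mathbb E\|\theta^{(t)}-\theta^\star\|^2$, and the bound on $\tau$ follows. ∎

## C Proof of Theorem 4

In both constructions, $H_ze=e$ for all $z$, so the error along $e$ vanishes after one round. By linearity we may take the initial sign to be positive. Write $g_t=\langle v,x_t\rangle$. The vectors $e,v,u_1,\dots,u_d$ are orthonormal.

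### C.1 One client

Let $z$ be uniform on $\{\pm u_1,\dots,\pm u_d\}$, and set
$$H_z=ee^\top+a_za_z^\top,\qquad a_z=\sqrt\mu\,v+Rz. \tag{11}$$
Then $H=\operatorname{diag}(1,\mu,(R^2/d)I)$. Put $\sigma=\mu+R^2$. Keeping one sample for $j$ rounds gives
$$g_j=1-\mu\,\frac{1-(1-\sigma)^j}\sigma.$$

Let $K$ be the smallest odd positive integer with $(s-1)^K\ge s\kappa$. The function $(1+(\sigma-1)^K)/\sigma$ equals $1$ at $\sigma=2$ and is at least $\kappa$ at $\sigma=s$. Choose $\sigma\in(2,s]$ at which it equals $\kappa$. Then $g_K=0$, and $|g_j|\le2$ for $j\le K$.

The remaining error lies along $z$, and its norm does not depend on $d$. Its risk therefore tends to zero as $d\to\infty$. For large $d$, we obtain $\tau\le K$.

### C.2 Several clients

Let $n\ge2$, $\delta^2=3\mu/2$, and $R_0^2=\min\{2.2,\,1+s/2\}$. Let $z$ be uniform on $\{-1,0,1\}^d$. For $R^2\in[1/2,R_0^2]$, set
$$H_z=ee^\top+\sum_{j=1}^da_ja_j^\top,\qquad a_j=Rz_ju_j+\frac{\delta z_j^2}{\sqrt d}v.$$
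Then $H=\operatorname{diag}(1,\mu,\frac23R^2I)$. The Gram matrix of the $a_j$ has norm at most $R^2+\delta^2$, which is at most $\min\{s,3\}$ for large $\kappa$.

On $e^\perp$, the average Hessian of $n$ samples is
$$\bar H=\begin{pmatrix}m&c^\top\\c&Q\end{pmatrix},\qquad c_j=\frac{R\delta}{n\sqrt d}\sum_iz_{ij},\qquad Q_{jj}=\frac{R^2}n\sum_iz_{ij}^2,$$
where $Q$ is diagonal and $0\le m\le\delta^2$. For large $\kappa$, $\|c\|\le1$. The policy keeps its first $n$ samples for an odd number $K$ of rounds. Afterward it uses $n$ fresh samples per round.

**Retention stage.** The quantity $g_K=\langle v,(I-\bar H)^Kv\rangle$ is a polynomial in $m$ and finitely many numbers $c^\top Q^lc$. Each of these is an average of $d$ bounded i.i.d. terms. As $d\to\infty$, $g_K$ therefore converges in mean square to a deterministic limit $g_\infty(R)$, which is continuous in $R$.

At $R^2=1/2$, we have $\bar H\preceq(\frac12+\delta^2)I$, so $g_\infty>0$.

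At $R=R_0$, let $\psi$ be the sum of $c_j^2$ over the indices with $Q_{jj}=R^2$. Counting the indices at which all $n$ samples equal $1$ shows that $\psi\ge3^{-n}\mu$ with probability tending to one. On that event, the equation
$$\nu-m=\sum_j\frac{c_j^2}{\nu-Q_{jj}}$$
has a root $\nu>R^2$. This root is an eigenvalue of $\bar H$ with eigenvector $(1,(\nu I-Q)^{-1}c)$, so $\nu\le3$. The equation implies $\nu-R^2\ge\psi/3$, and then
$$\|(\nu I-Q)^{-1}c\|^2\le\frac3{\nu-R^2}\le\frac9\psi.$$
The normalized eigenvector thus has squared inner product at least $\psi/10$ with $v$. Since $K$ is odd,
$$g_\infty(R_0)\le1-\tfrac1{10}3^{-n}\mu\,(R_0^2-1)^K.$$
This is negative for some odd $K=O_{s,n}(\log\kappa)$. Fix such a $K$, and choose $R$ with $g_\infty(R)=0$.

**Fresh stage.** Let $A_t=\mathbb Eg_t^2$ and $B_t=\mathbb E\sum_j\langle u_j,x_t\rangle^2$. We have $A_K\to0$ as $d\to\infty$, and $B_K\le4^K$.

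Negating all samples of a round changes $c$ to $-c$ and leaves $m,Q$ unchanged. The cross terms in the second moments therefore vanish. Moreover, $\mathbb Ecc^\top\preceq I/d$, and for $n\ge2$,
$$\mathbb E(1-Q_{jj})^2\le1-\tfrac43R^2+\tfrac59R^4\le\tfrac45.$$
Consequently, for $t\ge K$,
$$A_{t+1}\le A_t+B_t/d,\qquad B_{t+1}\le\tfrac45B_t+A_t.$$
For fixed $j$ and $d\to\infty$, it follows that
$$\mathcal R_{K+j}\le A_{K+j}+B_{K+j}\le4^K(4/5)^j+o(1).$$
Taking $j=O_{s,n}(\log\kappa)$ and then $d$ large makes this smaller than $\mu/8$. ∎

## D Proof of Theorem 5

**Part (a).** Lemma 2(ii), with $b\le s\mu$, gives $\Delta_t\le2\mu t/(2-s)$. Hence $\mathcal R_t\ge\mu/8$ for $t\le(2-s)\kappa/4$, and
$$\mathcal E_T(\pi)\ge\frac{2-s}{32}\min\{\mu T,1\}.$$
A fresh policy with the same stepsize has $\mathbb ED_t\ge2(2-s)\mathcal R_t$. It also satisfies
$$\sum_{t<T}\mathbb ED_t\le1+\mu-(1-\mu)^{2T}\le3\min\{\mu T,1\}.$$
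Taking the ratio proves (a).

**Upper bounds in (b) and (c).** As its stepsize tends to zero, a fresh policy has cumulative risk tending to $\mu T$. Since $\mathcal E_T(\pi)\ge\mathcal R_0=\mu$, we get $G_T\le T$.

Now fix $s>2$. If $\kappa\ge\sqrt T$, Theorem 1(b) gives $\mathcal E_T(\pi)=\Omega_s(\mu\log T)$, so $G_T=O_s(T/\log T)$. If $\kappa\le\sqrt T$, use a fresh policy with stepsize $1/s$. Its expected squared error decreases by at least $2\mathcal R_t/s$ in round $t$, so its cumulative risk is at most $s$. Hence $G_T\le s\sqrt T$.

**Lower bounds in (b) and (c).** Use task (11) with $\kappa=4T$. By Lemma 1, every fresh policy has cumulative risk at least $\mu T/8$.

For fixed $T$ and $R$, the iterates are bounded independently of $d$. As $d\to\infty$, the risk in the directions $u_j$ vanishes. So does the probability that two admitted samples share such a direction. It therefore suffices to bound $\frac\mu2(1+\sum_{t<T}g_t^2)$ when all these directions are distinct. Also, $\|H\|=1$ for large $d$.

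For (b), take $K$ and $R$ from Appendix C.1, and replace the stored sample every $K$ rounds. After the first $K$ rounds, every new sample has zero gradient, so $g_t$ stays at zero. The cumulative risk is $O(\mu K)=O_s(\mu\log T)$.

For (c), let $Q=\sqrt{3\kappa/8}$ and $R^2=3\Lambda Q$. Write the residual of sample $i$ as $\langle a_{z_i},x_t\rangle=\sqrt\mu\,(g_t+r_{i,t})$, where $r_{i,t}=0$ at admission. With total occupancy $n_t$, the updates are
$$g_{t+1}=g_t-\frac\mu{n_t}\sum_{i\text{ stored}}(g_t+r_{i,t}),\qquad r_{i,t+1}=r_{i,t}-\frac{R^2}{n_t}(g_t+r_{i,t}).$$
Each sample is used three times, $R^2/n_t\le3Q$, and $\mu Q^2=3/8$. Thus $g_0,\dots,g_4$ are bounded by an absolute constant. For $t\ge4$, eliminating the $r_{i,t}$ gives
$$g_{t+1}=(1-\mu)g_t+\tfrac23\mu Q\,g_{t-1}-\tfrac13\mu Q(Q-1)\,g_{t-2}.$$

As $\kappa\to\infty$, the coefficients converge to those of $g_{t+1}=g_t-g_{t-2}/8$. The characteristic roots of this limit are $1/2$ and $(1\pm\sqrt5)/4$, which are distinct and have modulus below $0.81$. In the norm given by a fixed eigenbasis of the limit, the companion matrix therefore has norm at most $0.9$ for all large $\kappa$. Hence $|g_t|=O(0.9^t)$, the cumulative risk is $O(\mu)$, and $G_T=\Omega(T)$. ∎
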